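# Recursive Sketches of Any Depth: Dictionary Learning in Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive sketch summarizes a deep computation by repeatedly applying random matrices and adding the results. Ghazi, Panigrahy and Wang designed matrices that can be partially learned from such sketches when the depth is constant. We give a distribution that works at every depth. With $H$ levels of $N$ unknown matrices and polynomially bounded parameters, dimension $O(H\epsilon^{-2}\log N)$ suffices to recover every coefficient to within $\epsilon$, and we prove a matching lower bound. A single sample determines, exactly and in full, every matrix that carries at least $\epsilon^2$ of its squared norm along some path. An explicit version costs additional logarithmic factors and is decoded in time polynomial in the dimension. As an application, we sketch modular networks so that object attributes can be recovered without the matrices, with error polynomial rather than exponential in the depth.

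## 1 Introduction

A sketch is useful as a memory only if it can be read later. Picture a camera that watches a street for a year. A modular network parses each frame into buses, which are made of wheels, which are made of arcs. To store a frame, it applies a random matrix to the sketch of each part and adds the results. Someone later inherits the stored vectors but not the matrices. How far down into these scenes can she see?

Ghazi, Panigrahy and Wang [GPW19] introduced such sketches. Their main technical result, *recursable dictionary learning* (their Theorem 4), removes one level of unknown matrices. Each use of it raises the required accuracy to a constant power and multiplies the number of vectors by $N$, so it can be iterated only a constant number of times. Moreover, it finds a column only when that column meets a large coordinate, and the sketch of a part need not have any large coordinates.

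We remove these restrictions and determine the optimal dimension. In the comparison below, $d$ is the dimension, $S$ is the number of samples, $\eta$ is the failure probability, and $L\approx\log(NHSd/\eta)$.

| | [GPW19] | Theorem 1 |
|---|---|---|
| Depth $H$ | constant | arbitrary |
| Dimension | $\mathrm{poly}(1/\epsilon,\log N,\log S)$ | $O(HL/\epsilon^2)$ |
| Recovery is triggered by | a coordinate of size $\epsilon$ | $\ell_2$ norm $\epsilon$ |
| What is recovered | one column, to Hamming distance $0.2d$ | the whole matrix, exactly |
| $\ell_\infty$ noise, for final error $\epsilon$ | $\epsilon^{2^{O(H)}}$ in the proof | $\Omega(\epsilon/\sqrt{HL})$ |
| Vectors per sample at level $h$ | $N^{h-1}$ | $O(1/\epsilon^2)$ |

Their statement also allows a large $\ell_1$ noise term, which we discuss in Section 3.

### 1.1 Applications

**Attribute recovery.** With known matrices, [GPW19] recover an object of depth $h$ and weight $w$ with error $\tilde O(8^h h/(w\sqrt d))$. With unknown matrices and a network of depth $D$, we obtain error $\tilde O(\sqrt{D/(wd)})$ once $d\ge\tilde O(D^2/w)$.

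**Network learnability.** The same decoder extracts training pairs for the modules of a teacher network. Theorem 5 of [GPW19] does this only at constant depth.

### 1.2 Techniques

Each of our matrices is an orthogonal matrix plus a faint signature. The signature writes a few random projections of the input into positions that spell out the seed of the matrix. The decoder reads the seed and inverts the orthogonal part, which does not amplify earlier errors. The errors along a path form a martingale whose variance is governed by the mass of the side branches. These branches are disjoint, so the variance does not grow with the depth.

A matrix that spells out its own seed is correlated with that seed. We remove this correlation by splitting the seed between two signatures.

### 1.3 Related Work

The idea of planting signatures in the dictionary is due to [GPW19]. Later work uses their sketches for memory and lifelong learning [Pan19, DFJPW21]; we know of no improvement to their recovery theorem.

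Classical dictionary learning [SWW12, AGM14, AV18] and its deep variants [ABGM14] assume sparse, at least partly random coefficients, and do not design the dictionary for decoding. They are incomparable with this setting. Codes have been used to make vector symbolic architectures decodable [Rav24, DR25]. Lo [Lo26] finds margins that decay exponentially with depth for balanced trees. This is consistent with our results, since the leaves of such trees have exponentially small weight. Ahle et al. [A+20] removed an exponential dependence on the degree in sketches of tensor products.

Our signatures combine sign projections [AMS99], hashing into buckets [CCF02] and prefix search [CM05]. We obtain short seeds from the orthogonal designs of O'Donnell, Servedio and Paredes [OSP23], and shorten them by sampling, as in [New91]. Our lower bound follows the Gaussian channel method of Price and Woodruff [PW11].

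### 1.4 Organization

Section 2 sets up the problem and Section 3 states the main results. Section 4 builds the distribution and the decoder. Section 5 applies them to modular networks. The proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and count exact arithmetic operations. For matrices, $\langle X,Y\rangle=\mathrm{tr}(X^TY)$ and $\|X\|$ is the Frobenius norm. For vectors, $\|x\|$ is the $\ell_2$ norm. The nuclear norm satisfies $\|XY^T\|_*\le\|X\|\|Y\|$.

For each level $h\in[H]$ and each $i\in[N]$, a matrix $R_{h,i}\in\mathbb R^{d\times d}$ is drawn independently from a distribution $\mathcal D$. A *sample* is a vector
$$y=\sum_{p\in[N]^H}R_{1,p_1}R_{2,p_2}\cdots R_{H,p_H}\,x_p+z,\qquad \sum_p\|x_p\|^2\le1,\quad\|z\|_\infty\le\nu .$$
The learner sees $S$ samples made with the same matrices. Each sample has its own coefficients $x_p\in\mathbb R^d$ and noise $z$. These are arbitrary but independent of the matrices, so we treat them as fixed. The case $H=1$ is one step of the recursion in [GPW19].

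A *node* of depth $h$ is a sequence $p\in[N]^h$. Its children are the sequences $pj$, and $p|\ell$ is its ancestor at depth $\ell$. Nodes of depth $H$ are *leaves*. The *mass* of a node, or of a set of nodes of equal depth, is the sum of $\|x_q\|^2$ over the leaves $q$ below it. Put $y_p=x_p$ at a leaf, and
$$y_p=\sum_{j=1}^N R_{h+1,j}\,y_{pj}$$
at depth $h<H$. Thus $y=y_\emptyset+z$.

The indices within a level are interchangeable. All recovery guarantees are therefore *up to relabeling*, meaning one permutation of $[N]$ per level, common to all samples.

## 3 Overview of Results

**Theorem 1 (Dictionary Learning at Any Depth).** *There are absolute constants $c,C>0$ with the following property. Let $N,H,S$ be positive integers, let $d$ be a power of two, and let $\epsilon,\eta\in(0,\frac12]$. Put $L=\lceil\log_2(NHSd/\eta)\rceil$, and suppose that*
$$\frac1{\sqrt d}\le\nu\le\frac{c\,\epsilon}{\sqrt{HL}} .$$
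*Then there are a distribution $\mathcal D$ and a deterministic algorithm such that, for any $S$ samples, the following hold up to relabeling with probability at least $1-\eta$.*

- ***Matrix Recovery.*** *Every matrix that is output is exactly correct. The matrix $R_{h,p_h}$ is output whenever a node $p\in[N]^h$ has mass at least $\epsilon^2$ in some sample.*
- ***Input Recovery.*** *For each sample the algorithm reports $O(\epsilon^{-2})$ leaves, including all those with $\|x_p\|\ge\epsilon$. Each reported estimate has $\|\hat x_p-x_p\|_\infty\le C\nu\sqrt L\le\epsilon$. Setting the other estimates to zero gives error at most $\epsilon$ at every leaf.*

*The matrices are normalized: for fixed unit vectors $v,v'$ and $R\sim\mathcal D$, both $|\|Rv\|^2-1|$ and $|\langle Rv,v'\rangle|$ are at most $\delta=C\nu\sqrt L/\epsilon$ with probability at least $1-\eta$. The description length of $\mathcal D$, and the running time given that description, are $\mathrm{poly}(N,H,S,d,1/\eta)$.*

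***Explicit version.*** *If also $\nu\le c\epsilon/(L\sqrt H)$ and $d\ge CL^3$, the same conclusions hold with $\delta=C\nu L/\epsilon$ for an explicit distribution. It is sampled in time $\mathrm{poly}(d)$, and the algorithm takes time $\mathrm{poly}(d)$ per sample.*

Taking $\nu=d^{-1/2}$ shows that $d=O(HL/\epsilon^2)$ suffices. This is $O(H\epsilon^{-2}\log N)$ when $H,S,1/\epsilon,1/\eta\le\mathrm{poly}(N)$. Our next result shows that no distribution does better.

**Theorem 2.** *Let $\epsilon\le1/10$, $N^H\ge\epsilon^{-4}$ and $S\ge N+1$. Suppose some distribution and algorithm recover all coefficients to $\ell_\infty$ error $\epsilon$, up to relabeling, with probability at least $2/3$ on every noiseless instance. Then $d\ge H\ln N/(4000\epsilon^2)$.*

Theorem 4 of [GPW19] also admits noise of $\ell_1$ norm $O(\sqrt d)$. Its statement does not fix the scale of the matrices. Read that way, its noise model is covered by our case $H=1$ after multiplying our matrices by $\Theta(\sqrt d/\nu)$. For normalized matrices, including theirs, this much $\ell_1$ noise cannot be tolerated.

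**Claim 1.** *Let $H=1$, and suppose $\|Re_1\|\le2$ with probability at least $0.9$ for $R\sim\mathcal D$. No algorithm achieves $\ell_\infty$ error $\epsilon<1/2$ with probability at least $2/3$ for all coefficients and all noise with $\|z\|_1\le2\sqrt d$.*

The sketch of Section 5 does not need such a noise term.

## 4 The Road to a Distribution

We motivate the construction with two prototypes.

**Prototype A: Rotations.** Let $R=U$ be a random orthogonal matrix. If $U$ is known, applying $U^T$ removes one level without enlarging the error. But if the input $x$ is uniform on the sphere, then $Ux$ says nothing about $U$.

**Prototype B: One signature.** Generate $U$ from a short seed and let $R=U+B$. The few nonzero rows of $B$ are small multiples of sign vectors, and their positions encode the seed. Any input of large norm now tends to produce large entries in those positions. The difficulty is that $B$ depends on $U$, so we cannot treat $U^TBx$ as random noise.

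**Last step: Two signatures.** We write the seed of $U$ as $\omega^1\oplus\omega^2$ and give one share to each of two signatures. Each signature also carries the seed for the sign vectors of the other.

### 4.1 The Distribution $\mathcal D$

Let $C_0\ge1$ be the absolute constant of Lemma 2, and let $C_1$ be a large integer constant. Set
$$m=C_1L,\qquad\lambda=175\,C_0\nu,\qquad\beta=12\lambda/\epsilon,\qquad\tau=10^{-5}\epsilon^2 .$$
Lemma 1 maps seeds of $r\ge m$ bits to orthogonal matrices $U(\omega)$ and to sign matrices $G(\kappa)\in\{\pm1\}^{m\times d}$.

A *message* $\mu$ consists of $K$ chunks of $g$ bits, and $\mu[u]$ denotes its first $u$ chunks. Let $Q$ be the largest power of two with $2KmQ\le d$. We use the following values.

| | $r$ | $K$ | $g$ |
|---|---|---|---|
| Optimal version | $O(m)$ | $\lceil3r/L\rceil=O(1)$ | $L$ |
| Explicit version | $O(m\log d)$ | $\lceil9r/\log_2d\rceil=O(L)$ | $\log_2Q$ |

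In the explicit version, $d\ge CL^3$ gives $Q\ge d^{1/3}>m$. Hence $Kg\ge3r$ and $g\le L$ in both versions.

Index $2KmQ$ of the coordinates by tuples $(b,u,t,a)$, where $b\in\{1,2\}$ is the *side*, $u\in[K]$, $t\in[m]$ and $a\in\{0,1\}^{\log_2Q}$. Lemma 3 supplies fixed linear hash functions $a_{u,t}$. The $m$ *cells* of a $u$-chunk string $\sigma$ on side $b$ are the coordinates $(b,u,t,a_{u,t}(\sigma))$ for $t\in[m]$.

> **Algorithm 1: Sampling from $\mathcal D$.**
> 1. Draw independent uniform strings $\omega^1,\omega^2,\kappa^1,\kappa^2$ of $r$ bits, and a *name* $\rho$ of $Kg-2r$ bits.
> 2. For each side $b$, form the message $\mu^b=(\rho,\omega^b,\kappa^{3-b})$.
> 3. For all $u,t$, set row $(b,u,t,a_{u,t}(\mu^b[u]))$ of $B^b$ to $\beta$ times row $t$ of $G(\kappa^b)$. All other rows of $B^b$ are zero.
> 4. Return $R=U+B^1+B^2$, where $U=U(\omega^1\oplus\omega^2)$.

Call $(\rho,\omega^b,\kappa^1,\kappa^2)$ the *side-$b$ data*. It determines $B^b$. The construction has two independence properties:

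- **(I1)** For each $b$, the matrix $U$ is independent of the side-$b$ data.
- **(I2)** For each $b$, the message $\mu^b$ is uniform and independent of $G(\kappa^b)$.

### 4.2 The Decoder

A vector $v$ *accepts* a string on side $b$ if its absolute value exceeds $2\lambda$ in at least $0.15m$ of the string's cells. We run $\mathrm{Decode}(y,0)$ on each sample.

> **Algorithm 2: $\mathrm{Decode}(v,h)$.**
> 1. If $h=H$, report $v$ as the estimate for the current sequence of names, and return.
> 2. On each side, start with a list containing the empty string. Repeat $K$ times: replace the list by those one-chunk extensions of its members that $v$ accepts.
> 3. For each pair of messages, one from each side, that share a name, rebuild $U$ and $R$. Output $R$ for level $h+1$ under that name, and call $\mathrm{Decode}(U^Tv,h+1)$.

We abort a sample if a list, or the number of calls at one depth, exceeds $2/\tau$.

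## 5 Learning Modular Networks of Any Depth

We use the network model of [GPW19], with the communication graph unrolled into a tree. The output pseudo-object has depth $0$, and all objects have depth at most $D$. An object $\theta$ has a module $M(\theta)\in[N]$ and a unit attribute vector $x_\theta\in\mathbb R^{d/2}$. It has inputs $\theta_1,\dots,\theta_k$, where $k<N$, with nonnegative weights $w_i$ summing to at most one. Its *effective weight* $w_\theta$ is the product of the weights on its path to the output.

Fix a target weight $w$. Let the tag $\iota(\theta)\in[d/2]$ encode the depth of $\theta$ and its number of inputs, with all numbers above $1/w$ treated as one value. For $\theta$ at depth $h$, define
$$
\begin{aligned}
s_{\rm attr}(\theta)&=R_{h+1,N}\cdots R_{D,N}\,R_{D+1,M(\theta)}\,(x_\theta,e_{\iota(\theta)}),\\
s_{\rm input}(\theta)&=\textstyle\sum_i\sqrt{w_i}\,R_{h+1,i}\,s_{\rm object}(\theta_i),\\
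s_{\rm object}(\theta)&=s_{\rm attr}(\theta)+s_{\rm input}(\theta),\\
s_{\rm overall}&=(2D)^{-1/2}\,s_{\rm input}(\text{output}).
\end{aligned}
$$
Here $H=D+1$, and the product $R_{h+1,N}\cdots R_{D,N}$ is empty when $h=D$.

**Theorem 3.** *Let $w,\alpha\in(0,\frac14]$, and let $d$ be a power of two with*
$$d\ge C'\,\frac{DL}{w}\Big(D+\frac1{\alpha^2}\Big)$$
*for a large absolute constant $C'$. Given $S$ overall sketches, but not the matrices, a polynomial-time algorithm does the following with probability at least $1-\eta$.*

1. *For each sketch, it finds a subtree containing every object of effective weight at least $w$, with the correct modules and input positions up to relabeling.*
2. *It estimates the attributes of each object in this subtree with $\ell_\infty$ error $O(\sqrt{DL/(w_\theta d)})\le\alpha$.*
3. *Whenever an object and all its inputs have effective weight at least $w$, it certifies that this input/output pair is complete.*

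The pairs in part 3 are the training data from which [GPW19, Theorem 5] learns a module.

## 6 Conclusion

Dictionary learning for recursive sketches has dimension $\Theta(H\epsilon^{-2}\log N)$ in the polynomial parameter range covered by Theorems 1 and 2. It remains open whether an explicit distribution attains this dimension with $\mathrm{poly}(d)$ decoding time. We have not tried to improve the similarity, summary statistics or erasure guarantees of [GPW19].

## Appendix A: Technical Machinery

Put $\gamma^2=Km\beta^2$. We fix a constant $c_0$ that is small in terms of $C_0$, then fix $C_1$, and choose $c$ last. For $c$ small enough, the hypotheses of either version of Theorem 1 give
$$\frac md\le\gamma^2\le\frac{c_0}H,\qquad Q>\frac d{4Km}\ge\frac{\beta^2}{4\gamma^2\nu^2}\ge\frac{800}\tau. \tag{1}$$
In particular, $H,K,m,4/\tau\le d\le2^L$.

### A.1 Matrices from Short Seeds

A *test* on a matrix $X$ is a statement of the form "at least $n$ of the inequalities $P_1(X)>0,\dots,P_m(X)>0$ hold", where the $P_t$ are real polynomials of degree at most two.

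The *reference matrix* $G^*$ is the entrywise product of independent $m\times d$ sign matrices $G'$ and $G''$. The entries of $G'$ are uniform and $2m$-wise independent. The rows of $G''$ are independent, and each has uniform 4-wise independent entries. Standard constructions generate $G^*$ from $O(m\log d)$ bits.

**Lemma 1.** *There are maps $U(\cdot)$ and $G(\cdot)$ with the following properties for uniform seeds of $r=O(m)$ bits.*

*(a) $U$ is orthogonal and has the same law as $-U$. For every $A$ with $\|A\|_*\le1$ and every $j\in[m]$,*
$$\Pr\big[|\langle A,U\rangle|>3\sqrt{j/d}\,\big]\le2e^{-j}.$$

*(b) The probabilities that $G$ and $G^*$ pass any given test differ by at most $e^{-m}$.*

*With $r=O(m\log d)$, the maps can be taken to be computable in time $\mathrm{poly}(d)$.*

*Proof.* We use [OSP23, Theorem 1.1 and Definition 2.2]. For $d$ a power of two, it generates an orthogonal matrix $U$ from $O(m\log d+\log(1/\zeta))$ bits, in time $\mathrm{poly}(d,m,\log(1/\zeta))$, such that $\mathbb E\,U^{\otimes2m}$ is within $\zeta$ of its Haar value in nuclear norm. Take $\zeta=d^{-m}$.

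The unit vector $\psi=d^{-1/2}\sum_ie_i\otimes e_i$ is fixed by $U\otimes U$. So for unit vectors $v,v'$ and $j\le m$,
$$\langle v,Uv'\rangle^{2j}=\big\langle v^{\otimes2j}\otimes\psi^{\otimes(m-j)},\,U^{\otimes2m}(v'^{\otimes2j}\otimes\psi^{\otimes(m-j)})\big\rangle .$$
The Haar expectation is at most $(2j-1)!!/d^j$. Hence $\mathbb E\langle v,Uv'\rangle^{2j}\le(2j/d)^j$. The singular value decomposition and Minkowski's inequality give the same bound for $\mathbb E\langle A,U\rangle^{2j}$. Markov's inequality then bounds the probability in (a) by $(2/9)^j\le e^{-j}$. Multiplying $U$ by an independent sign and taking $G=G^*$ proves the explicit case.

Each of these two distributions has $2^{\mathrm{poly}(d)}$ seeds. A quadratic inequality is a halfspace in $\mathrm{poly}(d)$ dimensions, so by Sauer's lemma the tests define only $2^{\mathrm{poly}(d)}$ distinct sets of seeds. By Hoeffding's inequality and a union bound, some multiset of $e^{2m}\mathrm{poly}(d)$ seeds preserves the probability of every test to within $e^{-m}$. We may take its size to be a power of two, so it is indexed by $O(m)$ bits. This gives (b). The event in (a) is also a test, so (a) follows after restoring symmetry with one more sign bit. Finally, pad the seeds to a common length $r\ge m$. ∎

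We will use (b) as follows. Suppose an event concerns independent copies $G_1,\dots,G_N$, and is a test, or the complement of a test, in each copy when the others are fixed. Replacing the copies by reference matrices one at a time changes its probability by at most $Ne^{-m}$.

The next lemma controls sums of adaptively chosen terms.

**Lemma 2.** *Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration. Let $A_i$ be $\mathcal F_{i-1}$-measurable. Let $U_i$ be $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$, and distributed as in Lemma 1. There is an absolute constant $C_0\ge1$ such that, for every $V\ge0$,*
$$\Pr\Big[\sum_i\|A_i\|_*^2\le V\ \text{ and }\ \Big|\sum_i\langle A_i,U_i\rangle\Big|>C_0\sqrt{Vm/d}\Big]\le(2n+2)e^{-m}.$$

*Proof.* Assume $V>0$. Let $X_i=\sqrt d\,\langle A_i,U_i\rangle/\|A_i\|_*$, with $X_i=0$ if $A_i=0$. Let $X_i'=X_i\mathbf 1[|X_i|\le3\sqrt m]$. These agree for all $i$ except with probability $2ne^{-m}$.

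Given $\mathcal F_{i-1}$, the variable $X_i'$ is symmetric, and $\Pr[|X_i'|>3\sqrt j]\le2e^{-j}$ for every integer $j\ge1$. Thus $\mathbb E[e^{sX_i'}\mid\mathcal F_{i-1}]\le e^{C_2s^2}$ for all real $s$ and an absolute constant $C_2$. Therefore
$$\mathbb E\exp\Big(s\sum_i\|A_i\|_*X_i'-C_2s^2\sum_i\|A_i\|_*^2\Big)\le1 .$$
Apply Markov's inequality with $s=\pm\sqrt{m/V}$, and take $C_0=C_2+1$. ∎

### A.2 Hash Functions

Fix $u\in[K]$. For a nonzero $\Delta\in\mathbb F_2^{ug}$, let $\mathrm{ov}(\Delta)$ be the number of $t\in[m]$ with $a_{u,t}(\Delta)=0$. Put $\mathrm{ov}(0)=0$.

**Lemma 3.** *There are $\mathbb F_2$-linear maps $a_{u,t}:\mathbb F_2^{ug}\to\mathbb F_2^{\log_2Q}$ such that*

*(a) $\mathbb E\,e^{\mathrm{ov}(\Delta)}\le e^{4m/Q}$ for uniform $\Delta$;*

*(b) $\mathrm{ov}(\Delta)\le m/50$ whenever $\Delta$ vanishes outside its last chunk.*

*In the explicit version they are computable in time $\mathrm{poly}(d)$.*

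*Proof.* For the optimal version, choose the maps uniformly at random. For $\Delta\neq0$, the variable $\mathrm{ov}(\Delta)$ is then $\mathrm{Binomial}(m,1/Q)$, so $e^{\mathrm{ov}(\Delta)}$ has mean at most $e^{2m/Q}$. By Markov's inequality, with probability at least $1/2$,
$$\mathbb E_\Delta e^{\mathrm{ov}(\Delta)}-1\le2(e^{2m/Q}-1)\le e^{4m/Q}-1 .$$
Part (b) fails with probability at most $2^ge^{2m/Q-m/50}<1/2$. So some choice satisfies both parts.

For the explicit version, read the chunks as the coefficients of a polynomial of degree less than $u$ over $\mathbb F_Q$. Let the maps evaluate it at $m$ distinct nonzero points. A nonzero monomial has no such root, which gives (b).

For $\Delta\ne0$, we have $e^{\mathrm{ov}(\Delta)}=\sum_T(e-1)^{|T|}$, where $T$ ranges over sets of evaluation points that are all roots. Only sets with $|T|<u$ occur, and each nonempty one occurs with probability at most $Q^{-|T|}$. The mean is therefore at most $(1+(e-1)/Q)^m$, which gives (a). ∎

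## Appendix B: Properties of the Distribution

Fix one sample. We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $2^{O(L)}e^{-m}$. In failure probabilities, the constant in $O(L)$ is always absolute and independent of $C_1$.

### B.1 Norms

We first show that the signatures at one level are faint. We omit the level from the notation.

**Lemma 4.** *Fix a side $b$ and matrices $Y_1,\dots,Y_N$ of the same shape, with $d$ rows. Let $V=\sum_j\|Y_j\|^2$. Then w.o.p. $\|\sum_jB_j^bY_j\|^2\le16\gamma^2V$.*

*Proof.* Assume $V>0$ and condition on the messages $\mu_j^b$. By (I2), this does not affect the matrices $G_j=G(\kappa_j^b)$. Let
$$X=\Big\|\sum_jB_j^bY_j\Big\|^2\Big/(4K\beta^2V).$$

Suppose first that all entries of the $G_j$ are independent. Each entry of $\beta^{-1}\sum_jB_j^bY_j$ is then a Rademacher sum. For a fixed repetition $t$, the variances of these entries add up to $KV$. A Rademacher sum $\xi$ of variance $s^2>0$ satisfies $\mathbb E\exp(\xi^2/4s^2)\le\sqrt2$. Convexity within each repetition and independence between repetitions give $\mathbb Ee^X\le2^{m/2}$. Hence $\mathbb EX^m\le m!\,2^{m/2}\le(\sqrt2m)^m$.

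Since $X^m$ has degree $2m$, the same moment bound holds for reference matrices. For those, $\Pr[X>4m]\le(\sqrt2/4)^m\le e^{-m}$. The event $X>4m$ is a test in each $G_j$, so Lemma 1(b) finishes the proof. ∎

Next we show that norms survive all $H$ levels.

**Lemma 5.** *For a fixed set $P$ of nodes of depth $h$, w.o.p.*
$$\tfrac12\,\mathrm{mass}(P)\le\sum_{p\in P}\|y_p\|^2\le2\,\mathrm{mass}(P).$$

*Proof.* The case of zero mass is trivial, so rescale to $\mathrm{mass}(P)=1$. For $h\le\ell\le H$, let $P_\ell$ be the set of depth-$\ell$ nodes in or below $P$, and put $V_\ell=\sum_{q\in P_\ell}\|y_q\|^2$. Then $V_H=1$.

For $\ell>h$, let $Y_{\ell,j}$ be the matrix with columns $y_{qj}$ for $q\in P_{\ell-1}$. It depends only on levels deeper than $\ell$. Define
$$T_{\ell,j}=\sum_{j'<j}U_{\ell,j'}Y_{\ell,j'},\qquad Z_{\ell,j}=2\langle T_{\ell,j},U_{\ell,j}Y_{\ell,j}\rangle,\qquad F_\ell^b=\sum_jB^b_{\ell,j}Y_{\ell,j}.$$
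The two sides occupy disjoint rows. Expanding the square gives
$$V_{\ell-1}=V_\ell+\sum_jZ_{\ell,j}+E_\ell,\qquad E_\ell=\sum_{b=1}^2\Big(\|F_\ell^b\|^2+2\sum_j\langle F_\ell^b,U_{\ell,j}Y_{\ell,j}\rangle\Big).$$

We first bound $E_\ell$. Condition on the deeper levels. By Lemma 4, w.o.p. $\|F_\ell^b\|^2\le16\gamma^2V_\ell$. For each $b$ separately, condition also on the side-$b$ data at level $\ell$. By (I1), Lemma 2 applies with $A_j=F_\ell^bY_{\ell,j}^T$. Using (1), we get w.o.p., for all $\ell$,
$$|E_\ell|\le\big(32\gamma^2+16C_0\gamma\sqrt{m/d}\big)V_\ell\le\frac{V_\ell}{16H}.$$

Now order the pairs $(\ell,j)$ by decreasing $\ell$ and then increasing $j$, and expose the matrices in this order. Call a pair *safe* if $V_\ell\le2$ and $\|T_{\ell,j}\|^2\le2$. This is decided before $R_{\ell,j}$ is exposed. Let $A_{\ell,j}=2T_{\ell,j}Y_{\ell,j}^T$ for safe pairs, and $A_{\ell,j}=0$ otherwise. Then $\sum\|A_{\ell,j}\|_*^2\le16H$ always. By Lemma 2 and a union bound, w.o.p. every partial sum of the terms $\langle A_{\ell,j},U_{\ell,j}\rangle$ has absolute value at most $4C_0\sqrt{Hm/d}\le1/8$.

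On these events every pair is safe, by induction. Indeed, if all earlier pairs are safe, then their terms equal the corresponding $Z$'s. Hence
$$|V_\ell-1|\le\tfrac18+H\cdot\tfrac2{16H}=\tfrac14,\qquad\|T_{\ell,j}\|^2=\sum_{j'<j}\big(\|Y_{\ell,j'}\|^2+Z_{\ell,j'}\big)\le\tfrac54+\tfrac14 .$$
The same calculation gives $|V_h-1|\le1/4$. ∎

### B.2 Removing Levels

For a node $p$ of depth $h$, put $\hat y_p=U_{h,p_h}^T\cdots U_{1,p_1}^Ty$. The following bound does not depend on $h$.

**Lemma 6.** *Fix a node $p$ of depth $h\ge1$. Let $\phi$ be a unit vector determined by the random strings at levels deeper than $h$. Then w.o.p. $|\langle\phi,\hat y_p-y_p\rangle|\le5C_0\nu\sqrt m$.*

*Proof.* Write $U_\ell=U_{\ell,p_\ell}$ and $B_\ell^b=B^b_{\ell,p_\ell}$. Put $\phi_h=\phi$ and $\phi_{\ell-1}=U_\ell\phi_\ell$. Define
$$\xi^0_\ell=\sum_{j\ne p_\ell}R_{\ell,j}\,y_{(p|\ell-1)j}+\mathbf 1[\ell=1]\,z,\qquad\xi_\ell^b=B_\ell^b\,y_{p|\ell}\quad(b=1,2).$$
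Since $\langle U_\ell\phi_\ell,U_\ell y_{p|\ell}\rangle=\langle\phi_\ell,y_{p|\ell}\rangle$, telescoping gives
$$\langle\phi,\hat y_p-y_p\rangle=\sum_{b=0}^2\sum_{\ell=1}^h\langle U_\ell\phi_\ell,\xi_\ell^b\rangle .$$

Apart from $z$, the vector $\xi_\ell^0$ is the value that $y_{p|\ell-1}$ takes when the leaves below $p|\ell$ are set to zero. By Lemma 5, w.o.p. its squared norm is at most $2(\mathrm{mass}(p|\ell-1)-\mathrm{mass}(p|\ell))$. These bounds sum to at most $2$, so
$$\sum_\ell\|\xi_\ell^0\|^2\le4+2\|z\|^2\le6d\nu^2 .$$
For $b=1,2$, Lemmas 4 and 5 give w.o.p. $\sum_\ell\|\xi_\ell^b\|^2\le32H\gamma^2\le d\nu^2$.

Apply Lemma 2 separately for each $b$, with $A_\ell=\xi_\ell^b\phi_\ell^T$ and $\ell$ running from $h$ down to $1$. Before step $\ell$, reveal all deeper levels. If $b=0$, also reveal the other matrices at level $\ell$. If $b\in\{1,2\}$, reveal instead the side-$b$ data of $R_{\ell,p_\ell}$. In each case $A_\ell$ is determined, and $U_\ell$ is independent of what has been revealed, using (I1) when $b\ne0$. The three bounds add up to at most $(\sqrt6+2)C_0\nu\sqrt m$. ∎

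### B.3 Reading Signatures

Fix a node $p$ of depth $h<H$ and a side $b$. Write $v_j=y_{pj}$. Let $\mu_j$, $B_j$ and $G_j$ be the side-$b$ message, signature and sign matrix of $R_{h+1,j}$, and let $U_j$ be its orthogonal part.

A *candidate* is a string $\sigma=(\mu_i[u-1],\chi)$, where $i\in[N]$, $u\in[K]$ and $\chi$ is a chunk. Its weight is
$$W(\sigma)=\sum_{j:\ \mu_j[u]=\sigma}\|v_j\|^2 .$$

**Lemma 7.** *Except with probability $2^{O(L)}e^{-m/200}$, the vector $\hat y_p$ accepts every candidate with $W(\sigma)\ge\epsilon^2/2$, and accepts no candidate with $W(\sigma)\le\tau$.*

*Proof.* There are at most $2^{3L}$ triples $(i,u,\chi)$, so it suffices to treat a fixed one. By Lemma 5, w.o.p. $\sum_j\|v_j\|^2\le2$. This event depends only on levels deeper than $h+1$. On side $b$ we have $\hat y_p=f+f'$, where
$$f=\sum_jB_jv_j,\qquad f'=(\hat y_p-y_p)+\sum_jU_jv_j .$$
Let $f_t$ and $f_t'$ be their values in cell $t$ of $\sigma$.

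*The background.* Let $\phi$ have entries $\pm1/\sqrt m$ on the cells of $\sigma$, with a fixed sign pattern, and zeros elsewhere. Then w.o.p. $|\langle\phi,\hat y_p-y_p\rangle|\le5C_0\nu\sqrt m$. This follows from Lemma 6 if $h\ge1$, and from $\|z\|_\infty\le\nu$ if $h=0$.

Condition on the deeper levels and on the side-$b$ data at level $h+1$. Lemma 2 then gives w.o.p. $|\sum_j\langle\phi,U_jv_j\rangle|\le C_0\sqrt{2m/d}$.

A union bound over the $2^m$ sign patterns shows that $\sum_t|f_t'|\le7C_0\nu m$, except with probability $2^{O(L)}(2/e)^m$. When this bound holds,
$$\#\{t:|f_t'|\ge\lambda\}\le0.04m. \tag{2}$$

*Collisions.* Let $\Lambda_t$ be the sum of $\|v_j\|^2$ over those $j$ with $a_{u,t}(\mu_j[u])=a_{u,t}(\sigma)$. Then $\Lambda_t\ge W(\sigma)$. Call cell $t$ *crowded* if $\Lambda_t>W(\sigma)+\tau$.

Put $\Delta_j=\mu_j[u]\oplus\sigma$ and $\alpha_j=\min(1,\|v_j\|^2/\tau)$. In a crowded cell, the $\alpha_j$ of the colliding indices with $\Delta_j\ne0$ sum to at least one. So the number of crowded cells is at most $\sum_j\alpha_j\mathrm{ov}(\Delta_j)$. By Lemma 3(b), the term $j=i$ is at most $m/50$.

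Given $\mu_i$ and the deeper levels, the other $\Delta_j$ are independent and uniform. Jensen's inequality, Lemma 3(a) and (1) give
$$\mathbb E\exp\Big(\sum_{j\ne i}\alpha_j\mathrm{ov}(\Delta_j)\Big)\le\exp\Big(\frac{4m}Q\cdot\frac2\tau\Big)\le e^{m/100}.$$
Hence at most $0.04m$ cells are crowded, except with probability $e^{-m/100}$.

*The signal.* Condition on the deeper levels and on all the $\mu_j$. By (I2), the $G_j$ keep their distribution. The two counting events below are tests, or complements of tests, in each $G_j$. So we may replace the $G_j$ by reference matrices, at a cost of $Ne^{-m}$ per event.

Condition further on the factors $G_j'$. The $f_t$ are now independent, and each is a linear form in 4-wise independent signs. Therefore
$$\mathbb Ef_t^2=\beta^2\Lambda_t,\qquad\mathbb Ef_t^4\le3\beta^4\Lambda_t^2 .$$

Suppose $W(\sigma)\ge\epsilon^2/2$. Then $\mathbb Ef_t^2/8\ge9\lambda^2$, and the Paley–Zygmund inequality gives $\Pr[|f_t|>3\lambda]\ge(7/8)^2/3>1/4$. By Hoeffding's inequality, at least $0.2m$ cells have $|f_t|>3\lambda$, except with probability $e^{-m/200}$. By (2), at least $0.16m$ cells have $|f_t+f_t'|>2\lambda$, so $\sigma$ is accepted.

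Suppose $W(\sigma)\le\tau$. In a cell that is not crowded, Chebyshev's inequality gives $\Pr[|f_t|>\lambda]\le2\tau\beta^2/\lambda^2<0.01$. By Hoeffding's inequality, at most $0.06m$ such cells have $|f_t|>\lambda$, except with probability $e^{-m/200}$. Adding the crowded cells and those counted in (2), at most $0.14m$ cells have $|f_t+f_t'|>2\lambda$. So $\sigma$ is not accepted. ∎

## Appendix C: Proofs for Dictionary Learning

### C.1 Proof of Theorem 1

In each sample, call a node *relevant* if it is the root or has mass greater than $\tau/4$. There are at most $4/\tau$ relevant nodes at each depth. Greedily partition the other nodes of each depth into at most $4/\tau+1$ groups, each of mass at most $\tau/2$. These choices do not depend on the matrices.

We require the following events, for every sample:

- Lemma 5 holds for every relevant node, every group and every full depth.
- Lemma 6 holds for every relevant leaf and every standard basis vector $\phi$.
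- Lemma 7 holds for both sides of every relevant internal node.
- Within each level, the $N$ names are distinct.

Names have at least $m$ bits, and there are $2^{O(L)}$ events. The total failure probability is at most $2^{O(L)}e^{-m/200}\le2^{-L}\le\eta$, for $C_1$ large. Assume that all the events hold. The bounds for the groups show that every node with $\|y_p\|^2>\tau$ is relevant.

Consider a call to Decode whose input is $\hat y_p$ for a relevant internal node $p$. The first call is of this form. By induction on $u$, every string examined in Step 2 is a candidate. Indeed, an accepted candidate has weight greater than $\tau$, so it is a prefix of a true message, and its extensions are again candidates. The weights of distinct strings of one length sum to at most $2$, so no list exceeds $2/\tau$.

If $\|y_{pj}\|^2\ge\epsilon^2/2$, then every prefix of both messages of $R_{h+1,j}$ is accepted. Conversely, since names are distinct, every accepted full message belongs to a unique $j$, and this $j$ has $\|y_{pj}\|^2>\tau$. Two messages with the same name contain all five strings of Algorithm 1. So Step 3 rebuilds true matrices exactly, and recurses only on vectors $\hat y_{pj}$ with $pj$ relevant.

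By induction on the depth, every call is made at a relevant node. Every visited node other than the root has $\|y_p\|^2>\tau$. There are therefore at most $2/\tau$ calls at each depth, and the algorithm does not abort.

If $p$ has mass at least $\epsilon^2$, then $\|y_q\|^2\ge\epsilon^2/2$ for $q=p$ and for every ancestor $q$ of $p$. Hence $p$ is visited. Numbering the names at each level in order of first appearance gives the relabeling. This proves Matrix Recovery.

At a reported leaf, Lemma 6 gives error at most $5C_0\nu\sqrt m=O(\nu\sqrt L)$, which is at most $\epsilon$ for $c$ small. An unreported leaf has $\|x_p\|<\epsilon$. This proves Input Recovery.

For normalization, Lemmas 1 and 4 give w.o.p. $|\langle Uv,v'\rangle|\le3\gamma$ and $\|Rv-Uv\|\le\sqrt{32}\,\gamma$. Since $\gamma=O(\nu\sqrt{KL}/\epsilon)$ and $\gamma\le1$, both stated values of $\delta$ follow.

Finally, each sample uses $O(H/\tau)$ calls. Each call examines $O(K2^g/\tau)$ strings and rebuilds $O(1/\tau)$ matrices. The time per sample is $2^g\mathrm{poly}(d)$, which is $\mathrm{poly}(d)$ in the explicit version. In the optimal version, both this time and the tables of Lemma 1 have size $\mathrm{poly}(2^L)$. ∎

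### C.2 Proof of Theorem 3

Unrolling the sketch gives a noiseless sample with $H=D+1$. An object $\theta$ reached through input positions $i_1,\dots,i_h$ occupies the leaf
$$p=(i_1,\dots,i_h,N,\dots,N,M(\theta)),\qquad x_p=a_\theta\,(x_\theta,e_{\iota(\theta)}),\qquad a_\theta=\sqrt{w_\theta/(2D)} .$$
Distinct objects occupy distinct leaves, since input positions are less than $N$. The effective weights at each depth sum to at most one, so the total mass is at most one. There are at most $D(1/w+2)\le d/2$ tags.

Apply Theorem 1 with $\epsilon=\sqrt{w/D}$ and $\nu=d^{-1/2}$. Put $a=\sqrt{w/(2D)}$. Every object with $w_\theta\ge w$ is reported. For $C'$ large, reported leaves have error at most $E=C\sqrt{L/d}\le\alpha a/20$.

Keep a reported leaf if the largest coordinate $\hat a$ in the second half of its estimate is at least $a/2$. This keeps every object of weight at least $w$. Any leaf that is kept is a true object with $a_\theta\ge a/3$, and the position of $\hat a$ is its tag. Dividing the first half of the estimate by $\hat a$ estimates $x_\theta$ with error at most
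$$2E/\hat a\le4E/a_\theta\le\alpha .$$
This proves part 2.

The tag gives the depth $h$. The first $h$ names give the position in the tree, and the last name gives the module. Discard any object with a missing ancestor. No object of weight at least $w$ is lost, because its ancestors are at least as heavy. This proves part 1.

If all inputs of an object have weight at least $w$, there are at most $1/w$ of them. The tag then states their exact number, which we compare with the number found. This proves part 3. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

Let $n=N^Hd$, and let $\Phi\in\mathbb R^{d\times n}$ be the random map from coefficients to samples. For $i\in[N]$, let sample $i$ have coefficient $e_1$ at the leaf $(i,\dots,i)$ and zeros elsewhere. When the algorithm succeeds, its estimates for these samples reveal the relabeling. Use an arbitrary vector $x$ with $\|x\|\le1$ for sample $N+1$, and zeros for any further samples. Then from $\Phi$ and $\Phi x$ we can compute $\hat x$ with $\|\hat x-x\|_\infty\le\epsilon$, with probability at least $2/3$.

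Take $x=4\epsilon e_J+\xi$, where $J$ is uniform in $[n]$ and $\xi\sim\mathcal N(0,I/(100n))$ is independent of $J$. By Markov's inequality, with probability at least $0.95$ we have $\|\xi\|\le1/2$ and $|\xi_J|<\epsilon$, and then $\|x\|\le1$. If the algorithm also succeeds, the set $\{i:|\hat x_i|>2\epsilon\}$ contains $J$ and has at most $\epsilon^{-2}$ elements. This happens with probability at least $0.6$. Since $n\ge\epsilon^{-4}\ge10^4$, Fano's inequality for lists gives
$$I(J;\Phi x\mid\Phi)\ge0.6\ln(n\epsilon^2)-\ln2\ge0.2\ln n .$$

For the upper bound, let $\Pi$ be the projection onto the row space of $\Phi$. Its rank is at most $d$. Mutual information is at most the average relative entropy to any fixed distribution. Comparing with the law of $\Pi\xi$ gives
$$I(J;\Phi x\mid\Phi)\le\frac{100n}2\cdot16\epsilon^2\,\mathbb E\|\Pi e_J\|^2\le800\,\epsilon^2d .$$
Hence $d\ge\ln n/(4000\epsilon^2)\ge H\ln N/(4000\epsilon^2)$. ∎

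### D.2 Proof of Claim 1

Consider two instances. In the first, every sample has $x_1=e_1$, all other coefficients zero, and no noise. In the second, all coefficients are zero and every sample has noise $R'e_1$, where $R'\sim\mathcal D$ is a single independent draw. The observations have the same law in both instances.

In the first instance, the output must have a coordinate of absolute value above $1/2$ with probability at least $2/3$. In the second, $\|R'e_1\|_1\le2\sqrt d$ with probability at least $0.9$. So the output must have no such coordinate with probability at least $0.6$. These requirements are incompatible. ∎
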